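# Projection and contraction algorithms with relaxation factors beyond two for monotone affine equations

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask how far the modified projection and contraction algorithms of Tan and Qin can be over-relaxed. After rescaling, their parameters become an Armijo tolerance $\mu\in(0,1)$ and a relaxation factor $\rho$, and their hypotheses read $\rho<2$. Examples show that the underlying iteration does not tolerate a larger bound on nonlinear or constrained problems in general. For solvable monotone affine equations in Hilbert spaces, the bound can be raised. If the linear part is normal, the exact threshold is $2\min\{1+\mu,1/\mu\}$, whose maximum is $1+\sqrt5$. If it is self-adjoint, the threshold is $2/\mu$. For the class of all bounded monotone linear parts, we prove that the threshold exceeds $2$ for every $\mu$ and equals $2+2\mu+O(\mu^2)$ as $\mu\to0$, although Fejér monotonicity can fail for every $\rho>2$. The proofs use two equivalent norms, obtained from a spectral weight and from a square function.

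**Keywords** Variational inequality · Projection and contraction method · Over-relaxation · Armijo step size · Normal operator · Square function

**Mathematics Subject Classification** 47J20 · 47J25 · 47B44 · 65K15

## 1 Introduction

The purpose of this paper is to find out how long the correction step of a projection and contraction method may be. Let $C$ be a nonempty closed convex set in a real Hilbert space $\mathcal H$, and let $A:\mathcal H\to\mathcal H$. The associated variational inequality is

$$\text{find } x^*\in C \text{ with } \langle Ax^*,x-x^*\rangle\ge0\quad\text{for all } x\in C. \tag{VIP}$$

We write $S$ for its solution set. For $C=\mathcal H$, the problem is the equation $Ax=0$.

We begin with the methods that lead to our question. The projection and contraction method of He [1], Sun [2], and Solodov and Tseng [3] passes from a point $q$ to a point $q^+$ by

$$s=P_C(q-hAq),\quad e=q-s,\quad d=e-h(Aq-As),\quad q^+=q-\rho\frac{\langle e,d\rangle}{\|d\|^2}d, \tag{PCM}$$

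where $0<\rho<2$. Dong, Jiang and Gibali [4] combined it with a projection onto the half-space

$$H=\{x:\langle q-hAq-s,x-s\rangle\le0\}.$$

They select $h$ by an Armijo rule, as the largest element of $\{\bar h,\bar h\ell,\bar h\ell^2,\dots\}$ such that

$$h\|Aq-As\|\le\mu\|q-s\|,\qquad \bar h>0,\quad \ell,\mu\in(0,1). \tag{1.1}$$

Thong and Gibali [5] and Gibali, Thong and Tuan [6] replaced $\langle e,d\rangle$ by its lower bound $(1-\mu)\|e\|^2$. This gives the two correctors

$$Tq=P_H(q-\alpha hAs)\quad\text{or}\quad Tq=q-\alpha d,\qquad \alpha=\rho(1-\mu)\frac{\|e\|^2}{\|d\|^2}. \tag{1.2}$$

We set $Tq=q$ if $e=0$, and call $x_{n+1}=Tx_n$ the *basic iteration*.

Tan and Qin [7] proved strong convergence of four inertial Mann-type and viscosity-type versions of (1.2) for pseudo-monotone non-Lipschitz operators. Their Algorithms 3.1 and 3.2 multiply the Armijo step by $\beta$ in the prediction and by $\tau$ in the correction. With initial trial step $\gamma$ and tolerance $\phi$, they require

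$$0<\tau<2/\phi,\qquad \tau/2<\beta<1/\phi. \tag{1.3}$$

They point out that $\tau$ may exceed $2$, and they observe numerically that lowering $\beta$ speeds up the methods. Their step is (1.1)–(1.2) with

$$\bar h=\beta\gamma,\qquad\mu=\beta\phi,\qquad\rho=\tau/\beta,$$

while $\rho=\tau$ in their Algorithms 3.3 and 3.4. Thus the condition $\beta>\tau/2$, which prevents $\beta$ from being lowered further, is the classical condition $\rho<2$. This suggests the following question.

*Is the coupling $\beta>\tau/2$ necessary, and where it is not, what replaces it?*

For nonlinear or constrained problems, the basic iteration can fail for every $\rho>2$ (Sect. 4). For solvable equations $Bx+b=0$ with $B$ bounded, linear and monotone, we obtain the following thresholds. Below the threshold, the basic iteration and all four algorithms of [7] converge strongly. Above it, the basic iteration and the viscosity-type algorithms can diverge.

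| Linear part $B$ | Threshold for $\rho$ | Threshold for $\tau=\beta\rho$ |
|---|---|---|
| self-adjoint | $2/\mu$ | $2/\phi$ |
| normal | $2\min\{1+\mu,\ 1/\mu\}$ | $2\min\{\beta(1+\beta\phi),\ 1/\phi\}$ |

In the self-adjoint case, therefore, the coupling disappears and the first bound in (1.3) is sharp. For arbitrary monotone $B$, we prove strong convergence whenever

$$\rho<\rho_1(\mu):=\max\Big\{2+\frac{\mu(1-\mu)^3}{300},\ \ 2(1+\mu)-\frac{19\mu^2}{1-\mu}\Big\}. \tag{1.4}$$

This range is sharp to first order as $\mu\to0$. We do not determine the exact threshold for this last class.

The analyses in [1–7] rest on the fact that a step does not increase the distance to a solution. This can fail for every $\rho>2$, even for a monotone $2\times2$ matrix, so a different argument is needed. The closest earlier result that we know is due to Condat et al. [8], who enlarged the relaxation range of proximal splitting methods when the smooth term is quadratic. The self-adjoint case, which is the easy one, is related to the gradient method of Dai and Yang [9]. Sharp parameter ranges for other splitting methods appear in [10–12]. We know of no earlier convergence theorem for (1.1)–(1.2) with $\rho>2$.

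Section 2 collects facts about resolvents. Section 3 contains the convergence theorems and their sharpness for normal operators. Section 4 gives examples that limit further extensions, and Sect. 5 concludes.

## 2 Preliminaries

A bounded linear operator $B$ on $\mathcal H$ is *monotone* if $\langle Bx,x\rangle\ge0$ for all $x$, and *normal* if $BB^*=B^*B$. Normal monotone operators include positive semidefinite operators, the skew operators of bilinear games, and monotone circulant matrices.

For a symmetric bilinear form $U$, we write $U(x)=U(x,x)$. The letter $W$ denotes positive constants that may change from line to line.

**Lemma 2.1** *Let $M$ be bounded, linear and monotone. Put $[x]=\langle Mx,x\rangle^{1/2}$ and $R_t=(I+tM)^{-1}$ for $t>0$. Then $[\cdot]$ is a seminorm, and the following hold.*

1. *$\|R_t\|\le1$, and $R_tx\to0$ as $t\to\infty$ for each $x\in\overline{\operatorname{ran}M}=(\ker M)^\perp$.*
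2. *$[R_tx]\le\|x\|/(2\sqrt t)$.*
3. *$2\int_0^\infty t\|MR_t^2x\|^2dt\le\|x\|^2$.*

*Proof* The operator $M+M^*$ is positive semidefinite. Hence $[\cdot]$ is a seminorm and $\ker M=\ker M^*$.

The inequality $\|y+tMy\|^2\ge\|y\|^2+t^2\|My\|^2$ gives $\|R_t\|\le1$ and $\|R_tM\|\le1/t$, which proves 1. The inequality $\|y+tMy\|^2\ge4t[y]^2$ proves 2. Finally,

$$\frac{d}{dt}\|R_tx\|^2=-2\langle MR_t^2x,(I+tM)R_t^2x\rangle\le-2t\|MR_t^2x\|^2,$$

and integration proves 3. □

Part 3 is a standard square function estimate of the kind studied by McIntosh [13].

## 3 Main results

The parameters $\bar h>0$ and $\ell,\mu\in(0,1)$ are arbitrary. Except in Sect. 3.4, we work under the following conditions.

(C1) $C=\mathcal H$ and $Ax=Bx+b$, where $B\ne0$ is bounded, linear and monotone.

(C2) The solution set $S$ is nonempty.

(C3) The map $f:\mathcal H\to\mathcal H$ is a $\kappa$-contraction with $\kappa\in[0,1)$. The sequences $\zeta_n\in(0,1)$, $\epsilon_n\ge0$ and $\sigma_n\in(0,1]$ satisfy $\zeta_n\to0$, $\sum\zeta_n=\infty$, $\epsilon_n/\zeta_n\to0$ and $\inf\sigma_n>0$.

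Under (C1) we have $H=\mathcal H$ and $d=hAs$, so the two correctors in (1.2) coincide.

### 3.1 The algorithm and a descent property

---

**Algorithm 3.1**

**Initialization:** Choose $\rho>0$ and $x_0,x_1\in\mathcal H$.

**Iterative steps:** Choose $\delta_n\ge0$ with $\delta_n\|x_n-x_{n-1}\|\le\epsilon_n$, and set

$$\begin{cases}q_n=x_n+\delta_n(x_n-x_{n-1}),\\ y_n=q_n+\sigma_n(Tq_n-q_n),\\ x_{n+1}=\zeta_nf(y_n)+(1-\zeta_n)y_n.\end{cases}$$

---

**Remark 3.1** The viscosity-type algorithms of [7] correspond to $\sigma_n=1$. The Mann-type algorithms correspond to $f=0$, with our $\sigma_n$ equal to their $\sigma_n/(1-\zeta_n)$.

Fix $x^*\in S$, and write

$$x=q-x^*,\qquad M=hB,\qquad c=\rho(1-\mu).$$

A step sends $x$ to $x-\alpha d$, where

$$e=Mx,\qquad v:=Me,\qquad d=e-v=M(x-e),\qquad \alpha=c\|e\|^2/\|d\|^2.$$

The test (1.1) becomes $\|v\|\le\mu\|e\|$. We call $(x,h)$ *admissible* if $0<h\le\bar h$, $e\ne0$ and this test holds. For an admissible pair, put $G=\langle v,e\rangle/\|e\|^2$ and $F=\|v\|^2/\|e\|^2$. Then

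$$0\le G\le\mu,\qquad F\le\mu^2,\qquad \alpha(1-2G+F)=c. \tag{3.1}$$

In particular, $c/(1+\mu)^2\le\alpha\le c/(1-\mu)^2$. The Armijo step also satisfies $h\ge\min\{\bar h,\ell\mu/\|B\|\}$.

We shall establish the following property.

**(P)** There are $\varepsilon>0$ and a symmetric bilinear form $N$ with $0\le N(x)\le W\|Bx\|^2$ such that $U=\langle\cdot,\cdot\rangle+N$ satisfies

$$D:=\frac{U(x-\alpha d)-U(x)}{\alpha\|e\|^2}\le-\varepsilon\quad\text{for every admissible }(x,h).$$

**Lemma 3.1** *Assume (C1)–(C3) and (P). Then the basic iteration converges strongly to $P_Sx_0$, and Algorithm 3.1 converges strongly to the unique point $x^*=P_Sf(x^*)$.*

*Proof* **The basic iteration.** Translate so that $P_Sx_0=0$. Then $S=\ker B$ and $x_0\in(\ker B)^\perp$. Property (P) and the lower bounds on $\alpha$ and $h$ give $\sum\|Bx_n\|^2<\infty$.

Let $R=(I+tB)^{-1}$. Since $Rd=MR(x-e)$, we have $\langle Rd,R(x-e)\rangle\ge0$. Consequently,

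$$\|Rx_{n+1}\|^2\le\|Rx_n\|^2+\alpha_n\langle Rd_n,\alpha_nRd_n-2Re_n\rangle\le\|Rx_n\|^2+W\|RBx_n\|^2,$$

with $W$ independent of $t$ and $n$. Also $\|x_n-Rx_n\|\le t\|Bx_n\|\to0$. Therefore

$$\limsup_n\|x_n\|^2\le\|Rx_0\|^2+W\sum_n\|RBx_n\|^2.$$

The right side tends to zero as $t\to\infty$, by Lemma 2.1 and dominated convergence.

**Algorithm 3.1.** Translate so that $x^*=0$. Then $f(0)\in(\ker B)^\perp=\overline{\operatorname{ran}B^*}$. Given $\eta>0$, choose $u$ with $\|f(0)-B^*u\|\le\eta$. For every $y$,

$$\langle y,f(y)-y\rangle\le-(1-\kappa)\|y\|^2+\eta\|y\|+\|u\|\|By\|.$$

Since $|N(y,y')|\le W\|By\|\|y'\|$, it follows that

$$2U(y,f(y)-y)\le-(1-\kappa)U(y)+\frac{\eta^2}{1-\kappa}+W\|By\|(1+\|y\|), \tag{3.2}$$

where $W$ may depend on $\eta$.

Property (P), the convexity of $U$ and the bound $\|By_n\|\le W\|Bq_n\|$ give $\varepsilon_1>0$ such that

$$U(y_n)\le U(q_n)-\varepsilon_1\|By_n\|^2.$$

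Expand $U(x_{n+1})=U(y_n+\zeta_n(f(y_n)-y_n))$, and apply (3.2) and Young's inequality:

$$U(x_{n+1})\le(1-(1-\kappa)\zeta_n)U(y_n)+\frac{\eta^2\zeta_n}{1-\kappa}+\frac{\varepsilon_1}{2}\|By_n\|^2+W\zeta_n^2(1+U(y_n)).$$

Moreover, $U(q_n)\le U(x_n)+o(\zeta_n)(1+U(x_n))$, because $\|q_n-x_n\|\le\epsilon_n$. Hence, for all large $n$,

$$U(x_{n+1})\le\Big(1-\frac{1-\kappa}{2}\zeta_n\Big)U(x_n)+\frac{2\eta^2}{1-\kappa}\zeta_n.$$

Since $\sum\zeta_n=\infty$, we obtain $\limsup U(x_n)\le4\eta^2/(1-\kappa)^2$. Let $\eta\to0$. □

### 3.2 The exact threshold for normal operators

Put

$$\rho_0(\mu)=2\min\{1+\mu,1/\mu\},\qquad \mu_0=\frac{\sqrt5-1}{2}.$$

The two branches of $\rho_0$ meet at $\mu_0$. In the main case of the next lemma, we count real spectral components twice and imaginary ones once.

**Lemma 3.2** *Assume (C1). Property (P) holds if $B$ is normal and $\rho<\rho_0(\mu)$, or if $B$ is self-adjoint and $\rho<2/\mu$.*

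*Proof* Complexify $\mathcal H$, and let $m_x$ be the scalar spectral measure of $B$ at $x$. It is supported in $\{\xi:\operatorname{Re}\xi\ge0\}$. We take $U(x)=\int w\,dm_x$ for a weight $w(\xi)\in[1,2]$ that does not depend on $h$.

Fix an admissible pair. For $\xi\ne0$, write

$$z=h\xi,\qquad r=|z|,\qquad k=\frac{\operatorname{Re}\xi}{|\xi|}\in[0,1],\qquad g=1+\frac kr-2k^2.$$

Let $\mathbb E$ denote integration against the probability measure $r^2dm_x/\|e\|^2$. Then

$$\mathbb E\,r^2=F,\qquad\mathbb E\,kr=G,\qquad\alpha\,\mathbb E|1-z|^2=c.$$

Since $|1-\alpha z(1-z)|^2-1=\alpha r^2(\alpha|1-z|^2-2g)$, we have

$$D=\mathbb E\big[w(\alpha|1-z|^2-2g)\big]. \tag{3.3}$$

**Case 1: $B$ is self-adjoint, or $\mu\ge3/4$.** Take $w=1$. Concavity in $k$ gives $g\ge\min\{1,1/r-1\}$, and $g=1/r-1$ in the self-adjoint case. By the arithmetic–geometric mean inequality,

$$\frac1r-1\ge\frac{3}{2\mu}-1-\frac{r^2}{2\mu^3}.$$

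The right side is at most $1$ when $\mu\ge3/4$, so it bounds $g$ from below in both situations. Thus $\mathbb Eg\ge1/\mu-1$, and

$$D\le(1-\mu)(\rho-2/\mu)<0.$$

**Case 2: $B$ is normal and $\mu<3/4$.** Take

$$w(\xi)=\begin{cases}1+k,&|\xi|>1/(6\bar h),\\ 1,&\text{otherwise}.\end{cases}$$

Then $0\le N(x)\le36\bar h^2\|Bx\|^2$. We claim that, for $0\le a\le7$,

$$(2-w)a|1-z|^2+2wg+\frac{(a+6)^2}{16}kr-(a+2)\ge0. \tag{3.4}$$

We use $|1-z|^2\ge1-k^2$. If $|\xi|\le1/(6\bar h)$, then $r\le1/6$, and the left side of (3.4) is at least

$$2k/r-(a+4)k^2\ge k(12-11k)\ge0.$$

Otherwise $w=1+k$, and

$$\frac{2(1+k)}r+\frac{(a+6)^2}{16}r\ge(a+6)\sqrt{\frac{1+k}2}\ge(a+6)\frac{7+3k}{10},$$

where the last step follows from concavity on $[0,1]$. The left side of (3.4) is then at least

$$k\Big[(a+6)\frac{7+3k}{10}-a(1+k-k^2)+2-4k-4k^2\Big]=\frac{k(1-k)}{10}\big[62+40k-a(3+10k)\big].$$

The last bracket is at least $41-30k>0$. This proves (3.4).

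By (3.3), $D=2c-\mathbb E[(2-w)\alpha|1-z|^2+2wg]$. Hence (3.4) yields

$$D\le\Psi(a):=2c-2-a+\frac{(a+6)^2}{16}G\qquad\text{for }0\le a\le\min\{\alpha,7\}. \tag{3.5}$$

Set

$$c_0=(1-\mu)\rho_0(\mu),\qquad \nu=\max\{\mu,\mu_0\}\in[\tfrac35,\tfrac34],\qquad a_0=\frac8\nu-6\in(4,7).$$

Note that $c<c_0\le2(1-\mu^2)$. We distinguish three ranges of $\alpha$.

(a) *Suppose $\alpha\ge a_0$.* Since $G\le\mu$,

$$\Psi(a_0)\le2(c-c_0)+\Big[2c_0+4-\frac8\nu+\frac{4\mu}{\nu^2}\Big].$$

The bracket vanishes for $\mu\ge\mu_0$. For $\mu<\mu_0$, it equals $8-4\mu^2-8/\mu_0+4\mu/\mu_0^2$, which increases with $\mu$ and vanishes at $\mu_0$. Thus $D\le-2(c_0-c)$.

(b) *Suppose $3/4\le\alpha<a_0$.* By (3.1), $G\le(1+\mu^2-c/\alpha)/2$. Substituting this into (3.5) and factoring gives

$$\Psi(\alpha)\le\frac{(\alpha-2)^2}{32\alpha}\big[\alpha(1+\mu^2)-18(1-\mu^2)\big]-\Big(2-\frac{(\alpha+6)^2}{32\alpha}\Big)(2-2\mu^2-c).$$

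The square bracket is at most

$$a_0(1+\nu^2)-18(1-\nu^2)=\frac8\nu+8\nu+12\nu^2-24.$$

This convex function of $\nu$ is negative at $3/5$ and $3/4$, and hence between them. The concave function $2-(\alpha+6)^2/(32\alpha)$ is at least $1/10$ at $\alpha=3/4$ and $\alpha=7$, and hence between them. Thus $D\le-(c_0-c)/10$.

(c) *Suppose $\alpha<3/4$.* Using $c\le\alpha(1+\mu^2-2G)$ and $\mu<3/4$, we get

$$\Psi(\alpha)\le\frac{17}8\alpha-2+\Big(\frac{(\alpha+6)^2}{16}-4\alpha\Big)G.$$

The right side is convex in $\alpha$ and affine in $G$. Its maximum on $[0,3/4]^2$ is therefore attained at a vertex, and it equals $-5/16$.

In all three ranges, $D$ is bounded above by a negative constant. □

**Theorem 3.1** *Assume (C1)–(C3).*

1. *Suppose that $B$ is normal and $0<\rho<\rho_0(\mu)$, or that $B$ is self-adjoint and $0<\rho<2/\mu$. Then the basic iteration converges strongly to $P_Sx_0$, and Algorithm 3.1 converges strongly to $x^*=P_Sf(x^*)$.*
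2. *Suppose that $\rho>\rho_0(\mu)$. Then there is an invertible normal monotone $B$ on $\mathbb R$ or $\mathbb R^3$ such that, for $A=B$, the basic iteration has unbounded orbits. So does Algorithm 3.1 with $f=0$, $\sigma_n=1$ and any $\zeta_n,\epsilon_n$ allowed by (C3). If $\rho>2/\mu$, then $B$ can be taken self-adjoint.*

*Proof* Part 1 follows from Lemmas 3.1 and 3.2. For part 2, we construct a nonempty set $\mathcal K\not\ni0$, closed under positive multiples, and a number $\varepsilon>0$ such that

$$\|Tq\|\ge(1+2\varepsilon)\|q\|\quad\text{and}\quad Tq+u\in\mathcal K\qquad\text{whenever } q\in\mathcal K,\ \|u\|\le\varepsilon\|q\|. \tag{3.6}$$

If $\rho>2/\mu$, take $\bar hB=\mu$ on $\mathbb R$. The first trial step is accepted and $Tq=(1-\rho\mu)q$, so $\mathcal K=\mathbb R\setminus\{0\}$ works.

Now let $\rho>2(1+\mu)$, that is, $c>2(1-\mu^2)$. Choose a nondegenerate compact interval $I_0\subset(0,\infty)$ on which

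$$\frac p{1+p}<\mu^2\qquad\text{and}\qquad c(1+p)>2.$$

Let $p_*$ be its midpoint, and put $\alpha_*=c(1+p_*)$. For small $\omega>0$, define

$$\bar hB=\begin{pmatrix}z_1&0&0\\0&0&-\omega\\0&\omega&0\end{pmatrix},\qquad z_1=1+\frac{\alpha_*-2}{2}\,\omega^2.$$

For $q=(q',q'')\in\mathbb R\times\mathbb R^2$ with $q''\neq0$, let $p(q)=z_1^2|q'|^2/(\omega^2\|q''\|^2)$. Put $\mathcal K=\{q:p(q)\in I_0\}$. The estimates below are uniform on $\mathcal K$.

At $h=\bar h$, we have $F=(pz_1^2+\omega^2)/(1+p)<\mu^2$ for small $\omega$. So the first trial step is accepted, and

$$\alpha=\frac{c(1+p)}{p(z_1-1)^2+1+\omega^2}=c(1+p)+O(\omega^2).$$

The step multiplies $|q'|^2$ and $\|q''\|^2$, respectively, by

$$1+\alpha(\alpha_*-2)\omega^2+O(\omega^4)\qquad\text{and}\qquad1+\alpha(\alpha-2)\omega^2+O(\omega^4).$$

Both factors exceed $1$ for small $\omega$. Taking their quotient gives

$$p(Tq)-p_*=(p-p_*)\big(1-c^2p(1+p)\omega^2\big)+O(\omega^4).$$

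Thus, for small $\omega$, the map $T$ increases norms on $\mathcal K$ and sends $\mathcal K$ into its interior. It is continuous and positively homogeneous on $\mathcal K$, and the unit vectors of $\mathcal K$ form a compact set. This proves (3.6).

The claim for the basic iteration is now immediate. For Algorithm 3.1,

$$q_{n+1}=(1-\zeta_n)(Tq_n+u_n),\qquad\|u_n\|\le\frac{\epsilon_{n+1}}{1-\zeta_n}\le W.$$

The positive numbers $\Pi_n=\prod_{j=1}^{n-1}[(1-\zeta_j)(1+\varepsilon)]$ tend to infinity. Choose $x_0=x_1\in\mathcal K$ with $\varepsilon\|x_1\|\inf_n\Pi_n\ge W$. Induction using (3.6) gives $q_n\in\mathcal K$ and $\|q_n\|\ge\Pi_n\|x_1\|$. Hence $\|x_n\|\to\infty$. □

**Remark 3.2** We record three observations.

(i) For the values $\phi=0.6$ and $\beta=0.8$ used in [7], condition (1.3) allows $\tau<1.6$. The threshold is $\tau=2.368$ for normal operators and $\tau=10/3$ for self-adjoint ones.

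(ii) The branch $2(1+\mu)$ arises because the Armijo test can accept a step with $h\|B\|$ close to $1$. If $B$ is normal and $\bar h\|B\|\le\mu$, then $g\ge\min\{1,1/\mu-1\}$. In that case (3.3) with $w=1$ gives (P) for all $\rho<2\min\{1/(1-\mu),1/\mu\}$.

(iii) The weight in Case 2 is needed. Let $\mathbb E$ place mass slightly less than $16\mu^2/9$ at $z=3/4$ and the rest at $z=\pm i\omega$, with $\omega$ small. Then $\mathbb Eg$ is close to $1-32\mu^2/27$. Hence the original norm can increase once $c>2-64\mu^2/27$, and this bound is below $c_0$ for $\mu<3/4$.

### 3.3 Arbitrary monotone linear parts

Without normality, spectral weights are unavailable. We use a square function instead.

**Lemma 3.3** *Assume (C1). Property (P) holds if $\rho<\rho_1(\mu)$, where $\rho_1$ is given by (1.4).*

*Proof* Define

$$V(x,y)=2\int_0^{4\bar h}t\,\big\langle B(I+tB)^{-2}x,\ B(I+tB)^{-2}y\big\rangle\,dt,$$

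and take $N=\eta V$ with $\eta\ge0$ to be chosen. Lemma 2.1 gives

$$0\le V(x)\le\min\{\|x\|^2,\ 16\bar h^2\|Bx\|^2\}.$$

Fix an admissible pair, scaled so that $\|e\|=1$. Use the notation of Lemma 2.1 for $M=hB$, so that $[e]^2=G$. A change of variable shows that

$$V(My,y)=2\int_0^{4\bar h/h}t\,[R_t^2My]^2dt\ge0.$$

We have $D=U(d,\alpha d-2e)-2U(d,x-e)$ and $d=M(x-e)$. Hence, for $0<t_1\le4$,

$$D\le D_0+\eta V(d,\alpha d-2e)-\eta J, \tag{3.7}$$

where

$$D_0=\langle d,\alpha d-2e\rangle=c-2+2G,\qquad J=4\int_0^{t_1}t\,[R_t^2d]^2dt.$$

To bound $J$ from below, take $a\in[0,1]$ and put $u=v-ae$. Then $d=(1-a)e-u$ and $R_te=(e-tR_tu)/(1+ta)$. Applying the latter identity twice gives

$$R_t^2d=\frac{1-a}{(1+ta)^2}(e-tR_tu)-\Big(1+\frac{(1-a)t}{1+ta}\Big)R_t^2u.$$

By Lemma 2.1,

$$\frac{(1-a)\sqrt G}{(1+ta)^2}\le[R_t^2d]+\frac{t+1/2}{\sqrt t}\|u\|.$$

Square this inequality, use $(X+Y)^2\le2X^2+2Y^2$, multiply by $2t$ and integrate. The result is

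$$J\ge2(1-a)^2G\int_0^{t_1}\frac{t\,dt}{(1+ta)^4}-\frac43\Big(t_1+\frac12\Big)^3\|u\|^2. \tag{3.8}$$

**The second bound in (1.4).** This bound is equivalent to $c<2-21\mu^2$. With $a=0$ and $t_1=4$, (3.8) gives $J\ge16G-122F$.

By (3.1), $(\alpha-2)\|d\|^2=c-2+4G-2F\le4G$. Since $0\le V(d)\le\|d\|^2$ and $V(e,v)\ge0$,

$$V(d,\alpha d-2e)=(\alpha-2)V(d)-2V(e,v)+2V(v)\le4G+2F.$$

Taking $\eta=1/6$ in (3.7) cancels the terms in $G$, and leaves $D\le c-2+21\mu^2<0$.

**The first bound in (1.4).** Put $\vartheta=(\rho-2)(1-\mu)$ and $\Delta=\mu-G\ge0$, so that $D_0=\vartheta-2\Delta$. If $\vartheta<0$, take $\eta=0$. Otherwise take

$$a=G,\qquad t_1=1,\qquad\eta=(1-\mu)^2/24.$$

Then $u\perp e$ and $\|u\|^2=F-G^2\le2\mu\Delta$. Since $\int_0^1t(1+t)^{-4}dt=1/12$, (3.8) gives

$$J\ge4\eta(\mu-\Delta)-9\Delta.$$

The Gram determinant of $d$ and $\alpha d-2e$ is $4\|u\|^2$. Therefore

$$V(d,\alpha d-2e)\le\|d\|\|\alpha d-2e\|=\sqrt{D_0^2+4\|u\|^2}\le\vartheta+2\Delta+2\|u\|.$$

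Also $2\eta\|u\|\le\|u\|^2/(2\mu)+2\mu\eta^2\le\Delta+2\mu\eta^2$. Substitution into (3.7) yields

$$D\le(1+\eta)\vartheta-2\mu\eta^2-(1-11\eta-4\eta^2)\Delta\le\frac{25}{24}\vartheta-\frac{\mu(1-\mu)^4}{288}.$$

The right side is negative when $\rho-2<\mu(1-\mu)^3/300$. □

**Theorem 3.2** *Assume (C1)–(C3) and one of the following conditions.*

1. *$0<\rho<\rho_1(\mu)$.*
2. *For some $\Gamma\in[1,1/\mu)$, we have $|\langle Bx,y\rangle|^2\le\Gamma^2\langle Bx,x\rangle\langle By,y\rangle$ for all $x,y$, and*
$$0<\rho<2+\frac{2(1-\Gamma\mu)^2}{\Gamma^2\mu(1-\mu)}.$$

*Then the basic iteration converges strongly to $P_Sx_0$, and Algorithm 3.1 converges strongly to $x^*=P_Sf(x^*)$.*

*Proof* By Lemma 3.1, it suffices to prove (P). Under condition 1, this is Lemma 3.3.

Under condition 2, take $N=0$ and $\|e\|=1$. We have $1=\langle Mx,e\rangle\le\Gamma[x][e]$ and $[e]\le\sqrt\mu$. Thus $[x-e]\ge1/(\Gamma\sqrt\mu)-\sqrt\mu>0$, and

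$$D=c-2+2G-2[x-e]^2\le(\rho-2)(1-\mu)-\frac{2(1-\Gamma\mu)^2}{\Gamma^2\mu}<0.\qquad\square$$

**Remark 3.3** If $\langle Bx,x\rangle\ge m\|x\|^2$ with $m>0$, the operator inequality in condition 2 holds with $\Gamma=\|B\|/m$. Hence, for fixed $\tau$ and $\phi$ with $\tau\phi<2/\Gamma^2$, Algorithms 3.1 and 3.2 of [7] solve $Bx+b=0$ for all sufficiently small $\beta>0$.

### 3.4 A local result for nonlinear operators

**Corollary 3.1** *Let $A:\mathcal H\to\mathcal H$ be Fréchet differentiable at a solution $x^*$ in the interior of $C$. Suppose that $B=A'(x^*)$ is monotone and has a bounded inverse. If $B$ and $\rho$ satisfy the hypotheses of Theorem 3.1(1) or Theorem 3.2, then the basic iteration, with either corrector, converges R-linearly to $x^*$ from all sufficiently close starting points.*

*Proof* Each of the proved upper bounds on $c$ is continuous in $\mu$. So (P) holds for $B$ with the same $c$ and some tolerance $\mu'\in(\mu,1)$.

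Fix a trial step $h$, and let $x=q-x^*\to0$. The projections are then inactive. The vectors $e,d$ computed from $A$ differ by $o(\|x\|)$ from those computed from $B$, while $\|hBx\|\ge h\|x\|/\|B^{-1}\|$. In particular, a fixed trial step with $h\|B\|<\mu$ passes the test near $x^*$, so only finitely many values of $h$ occur.

For small $x\ne0$, the accepted step is therefore admissible for $B$ with tolerance $\mu'$, and

$$Tq-x^*=x-\alpha d+o(\|x\|),$$

where $\alpha$ and $d$ are computed from $B$. By (P) and the invertibility of $B$, there is $\theta<1$ with $U(Tq-x^*)\le\theta U(q-x^*)$ near $x^*$. □

## 4 Theoretical examples

In each example, the first trial step $h=\bar h$ is accepted at the points considered. The first two examples show that the bound $2$ cannot be raised for the basic iteration on general variational inequalities.

**Example 4.1** (A nonlinear equation) Let $\rho>2$ and $C=\mathbb R$. Choose an odd, strictly increasing, piecewise linear $A$ with finitely many pieces such that

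$$\bar hA(1)=\frac2\rho,\qquad \bar hA\Big(1-\frac2\rho\Big)=\frac{2(1-\mu)}\rho.$$

This operator is Lipschitz continuous and strongly monotone. At $q=1$, the test (1.1) holds with equality, $d=(1-\mu)e$, and $\alpha d=\rho e=2$. Thus $T(1)=-1$ and $T(-1)=1$.

**Example 4.2** (A constrained affine problem) Let $\rho>2$ and $\mathcal H=\mathbb R^2$. Put

$$\bar hAx=\mu x+b_0,\qquad b_0=\Big(0,\frac{2(1-\mu)}{\sqrt{\rho-2}}\Big),\qquad q_\pm=\big(\pm\sqrt\rho,-\sqrt{\rho-2}\big).$$

Let $n_\pm=q_\pm-\bar hAq_\pm$ and

$$C=\{x:\|x\|\le1,\ \langle n_+,x\rangle\le0,\ \langle n_-,x\rangle\le0\}.$$

Whenever $e\ne0$, we have $d=(1-\mu)e$ and $\alpha=\rho/(1-\mu)$. The second corrector is $Tq=(1-\rho)q+\rho s$ with $\|s\|\le1$, so it diverges from large starting points.

For the first corrector, $s=0$ at $q_\pm$, and direct calculation gives

$$\langle n_\pm,q_\mp\rangle=0,\qquad q_\pm-\alpha b_0=q_\mp+\frac2{1-\mu}n_\pm.$$

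Hence $Tq_\pm=q_\mp$.

**Example 4.3** (Loss of Fejér monotonicity) Let $\rho>2$, and choose $a\in(0,\mu)$ with $c>2(1-a)$. Take $A=B$ on $C=\mathbb R^2$, where

$$M=\bar hB=\begin{pmatrix}a&-\omega\\ \omega&0\end{pmatrix},\qquad x=(I-M)^{-1}\begin{pmatrix}0\\-1/\omega\end{pmatrix}.$$

Then $d=(1,0)$ is orthogonal to $x-e=(0,-1/\omega)$. As $\omega\to0$, we have $e=(I-M)^{-1}d\to d/(1-a)$, so $F\to a^2$ and $G\to a$. For small $\omega>0$, the step is accepted and

$$\|Tx\|^2-\|x\|^2=\alpha\|e\|^2(c-2+2G)>0.$$

**Example 4.4** (Non-normality lowers the threshold) Let $\mu\ge3/4$, $\nu=1-\mu$, $\theta=\nu+2\nu^3$ and $\omega^2=\theta/(1-\theta)$. Take the matrix of Example 4.3 with $a=1$, and let $x=(1,0)$. Then $e=(1,\omega)$, $d=(\omega^2,0)$, and

$$F=(1-\theta)^2+\frac{\theta^3}{1-\theta}.$$

Since $\theta\le9\nu/8\le9/32$,

$$\frac{\theta^3}{1-\theta}<2\nu^3\le\mu^2-(1-\theta)^2.$$

So the step is accepted, and $Tx=(1-c/\theta)x$. By homogeneity, the basic iteration diverges whenever $\rho>2+4(1-\mu)^2$. This number is smaller than $\rho_0(\mu)=2/\mu$.

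**Remark 4.1** Fix $\bar h$ and $\ell$. Let $\rho_*(\mu)$ be the largest number such that the basic iteration converges strongly to a solution for every $0<\rho<\rho_*(\mu)$, every problem satisfying (C1)–(C2) in any Hilbert space, and every starting point. Theorems 3.1 and 3.2 give

$$2<\rho_1(\mu)\le\rho_*(\mu)\le\rho_0(\mu).$$

Hence $\rho_*(\mu)=2+2\mu+O(\mu^2)$ as $\mu\to0$. By Example 4.4, $\rho_*(\mu)=2+O((1-\mu)^2)$ as $\mu\to1$.

## 5 Conclusions

The bound $\tau/\beta<2$ in [7] cannot be raised for the basic iteration on general variational inequalities, but it can be raised on solvable monotone affine equations. We found the exact replacement for self-adjoint and for normal linear parts, at every Armijo tolerance. The enlarged ranges also give local linear convergence of the basic iteration for nonlinear operators with a corresponding invertible derivative at an interior solution.

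The exact value of $\rho_*(\mu)$ remains open, and the constants in (1.4) have not been optimized. In particular, we do not know whether $\rho_*(\mu)=2(1+\mu)$ for all sufficiently small $\mu$.
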